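# Fairness Control Is an Optimal Experiment: Dynamic Learning-to-Rank without Known Propensities or Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking system that allocates exposure in proportion to merit needs the position bias twice: to measure exposure, and to recover merit from clicks. Fair learning-to-rank methods typically take it as an input, to be obtained from separate experiments. We show that a fairness controller already performs the required experiment. FairCo, the deterministic controller of Morik et al., cannot settle on a single ranking policy. With gain $\lambda$, its score corrections keep fluctuating at scale $\sqrt\lambda$, independently of the current user. Under a user-diversity condition, its logs from $\tau$ users determine the whole position-bias curve to accuracy $\tilde O(\tau^{-1/2}\lambda^{-1/4})$, even if its propensities, merits and relevance model are all wrong. Feeding the estimates back gives a sort-based algorithm whose true unfairness, and whose regret against the best fair personalized policy, are both $\tilde O(\tau^{-2/5})$. We also prove a matching lower bound around every instance that satisfies the condition. At the same cost in utility and fairness, no scheme of randomized interventions learns the position bias faster, up to logarithmic factors.

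## 1 Introduction

We study dynamic Learning-to-Rank (LTR), in which a system learns from clicks on its own rankings while owing each group of items exposure in proportion to its merit [4, 24]. Morik et al. [17] proposed an algorithm with two parts for this setting. Inverse propensity scoring (IPS) removes position bias from the clicks, and a proportional controller called FairCo removes accumulated disparity from the rankings.

Their convergence theorem concerns fixed target merits and a given exposure model, and it does not bound utility. The position bias has to come from elsewhere. This is a serious dependency, since a wrong position bias distorts both exposure and merit. A system can then report zero disparity forever while being unfair. The usual remedy is to swap results at random, which gives up a main attraction of FairCo, namely that it makes no explicit interventions.

In this paper, we prove that the second part of the algorithm supplies the input that the first part needs. There are three results.

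1. **Identification.** The logs of FairCo reveal the position bias at every rank. This needs no randomization, no repeated queries, no second ranker and no model of relevance (Theorem 1).
2. **Closed-loop convergence.** When FairCo is periodically restarted from its own estimates, it becomes fair with respect to the true exposures and merits. Its utility approaches that of the best fair policy (Theorem 2).
3. **Optimality.** At average regret $r\gtrsim\tau^{-2/5}$, it attains estimation error and unfairness $\tilde O(\tau^{-1/2}r^{-1/4})$. No algorithm improves on this trade-off, whatever interventions it uses (Theorem 3).

For comparison, random swaps on a fraction $r$ of the traffic have a cost of the same order and give error of order $\tau^{-1/2}r^{-1/2}$. They need about $1/\sqrt r$ times as many users to reach the same accuracy. To our knowledge, Theorem 2 is the first guarantee of both merit-based fairness and utility that needs neither known propensities, nor observed examinations, nor explicit exploration.

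## 2 Motivation

Consider a news page with two articles from different publishers. Each user has a feature $x$ that is uniform on $[-1,3]$. The relevances are $R_1(x)=\frac14+\frac{x}{10}$ and $R_2(x)=\frac14$, and the two positions are examined with probabilities $1$ and $\frac12$. Showing article 1 first exactly when $x>0$ gives exposures $\frac78$ and $\frac58$ to articles with merits $\frac7{20}$ and $\frac5{20}$. This policy is fair, and it maximizes utility.

Now consider a second world. The lower position is examined with probability $\frac34$, and the article that this policy places there is only $\frac23$ as relevant as before. The clicks have exactly the same distribution in both worlds. In the second world, however, article 2 receives 54% more exposure per unit of merit than article 1. A fixed deterministic policy therefore cannot tell whether it is fair.

A system that controls its accumulated disparity cannot use a fixed policy. Let $\xi_t$ be the disparity that it records for user $t$. Neither ranking is fair by itself, so $\xi_t^2\ge v$ for some $v>0$. Suppose that the system keeps $Q_t=\xi_1+\dots+\xi_t$ within $[-B,B]$, and let $\bar\xi_t$ be the mean of $\xi_t$ under the policy in force at time $t$. Expanding the square gives
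$$B^2\ \ge\ \mathbb E Q_N^2\ \ge\ Nv-2B\sum_{t\le N}\mathbb E|\bar\xi_t| .$$
In the long run, $|\bar\xi_t|$ thus averages at least $v/(2B)$, although $\bar\xi_t$ averages zero. The policy must keep moving.

For FairCo, this movement has two useful properties.

- **Exogeneity:** It is caused by earlier users, so it is independent of the current one.
- **Low cost:** It mostly reorders items that are nearly tied.

Sections 4 and 5 formalize the setting. Section 6 turns the movement into an estimator, Section 7 closes the loop, and Section 8 proves that the result is optimal.

## 3 Related Work

Merit-based exposure and its amortization are due to Singh and Joachims [24] and Biega et al. [4]. Brantley et al. [5] derive proportional control as dual gradient descent, following online stochastic convex programming [2], and they assume known position weights. We use this view, and our utility argument is the standard one for such methods. Usunier et al. [26] optimize fair objectives online with given relevance scores and position weights. Do et al. [7] obtain regret bounds for fair contextual ranking with unknown position weights, but their learner observes which items were examined. Komiyama et al. [15] learn an unknown position bias by deliberate exploration, without personalization or fairness.

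Position bias is traditionally estimated from random swaps [14, 27]. The closest predecessor of our estimator is the intervention harvesting of Agarwal et al. [1], which compares the logs of several historical rankers. We borrow its click ratios and the chaining of adjacent ranks [1, 27]. Friedberg et al. [9] use existing marketplace experiments as instruments, and Gui et al. [11] use randomized budget throttling to measure advertising effects. These methods take the variation in the logs as given. Here it arises inside one deterministic algorithm, and the main task is to prove how much of it there is.

Without variation, click models can be unidentifiable [6, 19]. Continuity of relevance restores identification through overlapping features [12] or regression discontinuities [18]. Our estimator needs no continuity. Randomizing near a threshold to reduce the cost of an experiment is the idea of tie-breaker designs [20], and Simchi-Levi and Wang [23] study the trade-off between regret and estimation in multi-armed bandits.

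Learning in closed loop goes back to self-tuning regulators [3]. User diversity is known to replace exploration in linear bandits [13], where it works through the linear model. Fluctuations of order $\sqrt\lambda$ are classical in the asymptotics of constant-step stochastic approximation [21]. We need a finite-sample lower bound on them along a single trajectory, which we obtain from a discrete version of Tanaka's occupation-time argument [22].

## 4 Dynamic Learning-to-Rank with Unknown Position Bias

There are $n$ items, partitioned into groups $G_1,\dots,G_m$ with $m\ge2$. Item $d$ belongs to group $g(d)$, and $\sigma(d)$ is its rank in ranking $\sigma$. User features $x_1,x_2,\dots$ are i.i.d. from an unknown distribution. We write $\|\cdot\|$ for the maximum norm.

### 4.1 Feedback

After seeing $x_t$, the system presents $\sigma_t$ and observes only the clicks $\mathbf c_t(d)\in\{0,1\}$. These follow the position-based model
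$$\mathbb E[\mathbf c_t(d)\mid \text{past},x_t,\sigma_t]=p_{\sigma_t(d)}R_d(x_t).$$
Both the position bias $p$ and the relevance function $R$ are unknown, and we fix their common scale by $p_1=1$. We assume $p_k,R_d(x)\in[\kappa,1]$ for some $\kappa\in(0,\frac12]$.

Throughout, $c$ and $C$ denote small and large positive constants that depend only on $n$ and $\kappa$. They may change between occurrences.

### 4.2 Evaluating Fairness and Ranking Performance

The merit of a group, and its exposure under position weights $q$, are
$$M_i=\sum_{d\in G_i}\mathbb E R_d(x),\qquad e_i(\sigma;q)=\sum_{d\in G_i}q_{\sigma(d)} .$$
We measure unfairness by the largest pairwise disparity of [17], in which the group sizes cancel:
$$D_\tau=\max_{i,j}\left|\frac1\tau\sum_{t\le\tau}\left(\frac{e_i(\sigma_t;p)}{M_i}-\frac{e_j(\sigma_t;p)}{M_j}\right)\right| .$$
This quantity involves the true $p$ and $M$, so the system cannot observe it.

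Utility is the expected number of clicks, $U(\sigma|x)=\sum_dp_{\sigma(d)}R_d(x)$. A possibly randomized policy $\pi$ is *fair* if $\mathbb E e_i(\pi(x);p)/M_i$ is the same for all $i$. Let $U^*$ be the supremum of $\mathbb E U(\pi(x)|x)$ over all fair policies. The regret is
$$\mathrm{Reg}_\tau=U^*-\frac1\tau\sum_{t\le\tau}U(\sigma_t|x_t).$$

## 5 Fairness Control as an Experiment

FairCo operates on a *plan* $(s,q,w)$. This consists of relevance scores $s(x)\in[0,1]^n$, position weights $q$ and group merits $w$. The *true plan* is $(R,p,M)$. A plan defines exposure targets and one-step disparities,
$$b_i=w_i\frac{\sum_kq_k}{\sum_jw_j},\qquad \xi_{ij}(\sigma)=\frac{e_i(\sigma;q)}{w_i}-\frac{e_j(\sigma;q)}{w_j}.$$

For group offsets $\mu\in\mathbb R^m$, write $s(x)+\mu$ for the vector with entries $s_d(x)+\mu_{g(d)}$. Let $\pi_\mu(x)$ sort this vector in decreasing order, with a fixed tie-breaking order. Starting from $\mu_1=0$, the controller is
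$$\text{FairCo:}\qquad \sigma_t=\pi_{\mu_t}(x_t),\qquad \mu_{t+1,i}=\mu_{t,i}-\lambda\,\frac{e_i(\sigma_t;q)-b_i}{w_i}. \tag{1}$$
These are exactly the rankings of FairCo(Exp) in [17], whose correction term equals $\mu_{t,g(d)}-\min_j\mu_{t,j}$.

Small changes of the offsets are informative only if some users are nearly indifferent between adjacent items. We say that $y\in\mathbb R^n$ *isolates $(d,d')$ at rank $k$ with margin $h$* if $k-1$ other entries exceed $\max(y_d,y_{d'})+h$, and the remaining $n-k-1$ other entries lie below $\min(y_d,y_{d'})-h$.

**Definition.** A plan is *$(\kappa,\omega)$-regular* if there is $\mu^*$ with $\max_i\mu^*_i-\min_i\mu_i^*\le1/\kappa$ such that the following hold for $y=s(x)+\mu^*$ and $\pi^*=\pi_{\mu^*}$.

- **(R1) Scale.** $q_1=1$, $q_k-q_{k+1}\ge\kappa$ for all $k\le n$ (with $q_{n+1}=0$), and $\kappa\le w_i\le1/\kappa$.
- **(R2) The targets are met on average.** $\|\mathbb E e(\pi^*(x);q)-b\|\le\omega$.
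- **(R3) They are not met user by user.** $\mathbb E\,\xi_{ij}(\pi^*(x))^2\ge\kappa$ for all $i\ne j$.
- **(R4) Near-ties are not too frequent.** $\mathbb P(|y_d-y_{d'}|\le h)\le h/\kappa+\omega$ for all $d\neq d'$ and $h\ge0$.
- **(R5) Near-ties occur at every rank.** There is a list of triples $(k,d,d')$ with $g(d)\ne g(d')$, in which every $k<n$ occurs and the pairs $\{g(d),g(d')\}$ connect all groups. For each listed triple and each interval $I\subseteq[-\kappa,\kappa]$,
$$\mathbb P\big(y\text{ isolates }(d,d')\text{ at rank }k\text{ with margin }\kappa,\ \ y_{d'}-y_d\in I\big)\ge\kappa|I|-\omega .$$

Regularity concerns only the plan and the distribution of features, and it does not involve clicks. The tolerance $\omega$ accommodates estimation error and large finite user populations. The example of Section 2 is $(\frac1{10},0)$-regular.

More generally, diverse scores and strictly feasible targets suffice. For a set $S$ of groups that contains $n_S$ items, let $b(S)=\sum_{i\in S}b_i$ and $Q(S)=q_1+\dots+q_{n_S}$. No policy can meet the targets unless $b(S)\le Q(S)$.

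**Proposition 1.** *Let $s(x)$ be supported on a cube $[a,a']^n$, with a density that lies between two positive constants there. Let $1=q_1>\dots>q_n>0$ and $w>0$. If $b(S)<Q(S)$ for every nonempty proper set $S$ of groups, then the plan is $(\kappa,0)$-regular for some $\kappa>0$.*

The proof is in Appendix D. The strict inequalities always hold for the uninformed choice $w_i=|G_i|$.

## 6 Estimators

Suppose that FairCo has served $N$ users with a fixed plan. We now estimate the true plan from its log.

### 6.1 Estimating the Position Bias

The idea is to compare times at which the controller favored one group with times at which it favored another. We look only at users for whom this difference decides one adjacent swap. The following quantities are computed from $\mu_1,\dots,\mu_N$ and lie on the grid $\frac1N\mathbb Z$.

- $\nu$ is the coordinatewise median of the offsets, rounded down.
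- $\rho$ is the smallest grid value such that $\|\mu_t-\nu\|\le\rho$ for at least $7N/8$ times $t$.
- $u_{ij}$ is the smallest grid value such that $\mu_{t,i}-\mu_{t,j}\le u_{ij}$ for at least $N/4$ times $t$.
- $v_{ij}$ is the largest grid value such that $\mu_{t,i}-\mu_{t,j}\ge v_{ij}$ for at least $N/4$ times $t$.

For $i\neq j$, define two sets of times, each of size at least $N/8$:
$$T^+_{ij}=\{t:\|\mu_t-\nu\|\le\rho,\ \mu_{t,i}-\mu_{t,j}\ge v_{ij}\},$$
$$T^-_{ij}=\{t:\|\mu_t-\nu\|\le\rho,\ \mu_{t,i}-\mu_{t,j}\le u_{ij}\}.$$
For $d\in G_i$ and $d'\in G_j$, define the set of users
$$X_{kdd'}=\{x:\ u_{ij}<s_{d'}(x)-s_d(x)<v_{ij},\ \ s(x)+\nu\text{ isolates }(d,d')\text{ at rank }k\text{ with margin }2\rho\}.$$
Such a user sees $d$ at rank $k$ when arriving during $T^+_{ij}$, and at rank $k+1$ when arriving during $T^-_{ij}$. We therefore set $\hat p_1=1$ and
$$A_k^\pm=\sum_{i\ne j}\ \sum_{d\in G_i,\,d'\in G_j}\frac1{|T_{ij}^\pm|}\sum_{t\in T^\pm_{ij}}\mathbf 1\{x_t\in X_{kdd'}\}\,\mathbf c_t(d),\qquad \hat p_{k+1}=\hat p_k\,\frac{A_k^-}{A_k^+}. \tag{2}$$
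The estimator has no tuning parameter, and its running time is nearly linear in $N$.

### 6.2 Estimating Merits and Relevances

We insert $\hat p$ into the IPS estimators of [17]. With $\hat Y_t(d)=\mathbf c_t(d)/\hat p_{\sigma_t(d)}$, let
$$\hat M_i=\frac1N\sum_t\sum_{d\in G_i}\hat Y_t(d),\qquad \hat R\in\arg\min_{f\in\mathcal F}\sum_t\|f(x_t)-\hat Y_t\|_2^2 . \tag{3}$$
Here $\mathcal F$ is a class of functions into $[0,1]^n$. We assume that, for some $H\ge1$ and every $N\ge2$, it has a $1/N$-cover of size at most $N^H$ in the supremum norm. Finite classes qualify, and so do neural networks of fixed size with bounded weights and inputs.

**Theorem 1.** *Run FairCo for $N\ge3$ users with any $(\kappa,\omega)$-regular plan. Let $L\ge\log N$, and suppose that $\sqrt{L/N}\le\lambda\le c$ and $\omega\le c\sqrt\lambda$. Put*
$$\varepsilon=\sqrt{\frac{L}{N\sqrt\lambda}} .$$
*With probability at least $1-e^{-L}$,*
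$$\|\hat p-p\|+\|\hat M-M\|\le C\varepsilon .$$
*If $R\in\mathcal F$ and $L\ge H\log N$, then also $\mathbb E_x\|\hat R(x)-R(x)\|_2^2\le C\varepsilon^2$ on this event.*

The proof is in Appendix A. The plan need not bear any relation to the truth, and the first bound allows an arbitrary measurable relevance function with values in $[\kappa,1]^n$.

## 7 Dynamically Controlling Fairness and Bias

Since a wrong plan produces correct estimates, the controller can be restarted from its own output.

> **Algorithm 1: Self-calibrating FairCo**
>
> **Input:** an initial plan, a length $N_1\ge4$, a gain $\lambda_1$, and $\gamma\in[0,\frac25]$.
>
> **For** each epoch $\ell=1,2,\dots$:
> 1. Reset the offsets to zero.
> 2. Run (1) for $N_\ell=2^{\ell-1}N_1$ users with gain $\lambda_\ell=2^{-\gamma(\ell-1)}\lambda_1$.
> 3. Replace the plan by $(\hat R,\hat p,\hat M)$, computed from this epoch. If an entry of $\hat p$ or $\hat M$ is zero or undefined, keep the old plan.

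For $\delta\in(0,1)$, let $L_\ell=H\log N_\ell+\log(1/\delta)$ and $\varepsilon_\ell=\sqrt{L_\ell/(N_\ell\sqrt{\lambda_\ell})}$.

**Theorem 2.** *Suppose that the initial plan and the true plan are $(\kappa,\omega)$-regular, that $R\in\mathcal F$, and that $C\sqrt{L_1/N_1}\le\lambda_1\le c$. With probability at least $1-\delta$, for every epoch $\ell$ with $\omega\le c\sqrt{\lambda_\ell}$ and every time $\tau$ in that epoch,*
$$D_\tau\le C\Big(\varepsilon_\ell+\frac{N_1}\tau\Big),\qquad \mathrm{Reg}_\tau\le C\Big(\lambda_\ell+\varepsilon_\ell+\frac{N_1}\tau\Big).$$
*The bound on $D_\tau$ also holds if the initial scores $s$ are never updated. In that case $(s,p,M)$ must be regular in place of the true plan, and $R\in\mathcal F$ is not needed.*

The proof is in Appendix B. The last statement means that fairness does not require a correct relevance model. For $\omega=0$, two schedules are of particular interest.

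- A constant gain, as used in [17], gives true unfairness $\tilde O(\tau^{-1/2})$ and asymptotic regret $O(\lambda)$.
- The gain $\lambda_\ell=N_\ell^{-2/5}$ is admissible for all large $N_1$. It makes both unfairness and regret $\tilde O(\tau^{-2/5})$.

## 8 Optimality

We now compare FairCo with algorithms that may randomize and adapt in any way.

### 8.1 Can explicit interventions do better?

Fix an instance whose true plan is $(\kappa,0)$-regular, and a rank $k<n$. Write $\sigma^*=\pi^*(x)$. The shares of a group's exposure and merit that lie below rank $k$ are
$$\alpha_i=\frac1{b_i}\,\mathbb E\sum_{d\in G_i}p_{\sigma^*(d)}\mathbf 1\{\sigma^*(d)>k\},\qquad \beta_i=\frac1{M_i}\,\mathbb E\sum_{d\in G_i}R_d(x)\mathbf 1\{\sigma^*(d)>k\}.$$
The number $\theta=\max_{i,j}|\alpha_i+\beta_i-\alpha_j-\beta_j|$ measures how strongly fairness depends on the drop in attention after rank $k$. It vanishes for exchangeable groups. In the example of Section 2 it equals $\frac{27}{20}-\frac27>1$.

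**Theorem 3.** *Take any such instance with $R_d\le1-\kappa$, and let clicks be conditionally independent across items. Let $\tau^{-2/5}\le r\le c$ and $\varepsilon^*=\tau^{-1/2}r^{-1/4}$. There is a second instance with the same users, whose relevances and position bias are within $C\varepsilon^*$ of the first and whose true plan is $(\kappa/2,Cr)$-regular, with the following property. For every algorithm that has $\mathbb E\,\mathrm{Reg}_\tau\le r$ on the first instance:*

*(a) If also $\mathbb E D_\tau\le r$ on the first instance, then every estimate of $p_{k+1}$ from its log has expected absolute error at least $c\,\varepsilon^*$ on one of the two instances.*

*(b) If $r\le c\theta^2$, then $\mathbb E D_\tau\ge c\,\theta\,\varepsilon^*$ on one of the two instances.*

The proof is in Appendix C. Taking $r=\tau^{-2/5}$ shows that the exponent $2/5$ cannot be improved around any such instance with $\theta>0$.

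### 8.2 Does FairCo attain the bound?

Theorem 2 covers both instances whenever $\mathcal F$ contains their relevance functions, because $Cr\le c\sqrt r$ for small $r$. Take $\delta=1/\tau$ and a schedule whose gain at time $\tau$ is a small multiple of $r$. If $r$ exceeds $\tau^{-2/5}$ by a suitable logarithmic factor, the expected regret is at most $r$, and the estimation error and the unfairness are $\tilde O(\varepsilon^*)$. Varying the gain thus traces the optimal trade-off over this whole range.

### 8.3 Would smooth relevances change the answer?

The second instance has relevances $R'(x)=\Psi(R(x))$ for a $4$-Lipschitz map $\Psi$. Assuming that relevance is Lipschitz in the features therefore does not improve the rate. A rigid parametric model that excludes $R'$ could improve it, by extrapolating between users who see different rankings.

## 9 Conclusions

Amortized fairness forces a ranking policy to keep moving. For FairCo, this movement is an experiment that identifies the position bias at the best rate its cost allows. The controller can therefore calibrate itself and become fair with respect to quantities that it never observes.

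The results assume i.i.d. users, the position-based model and regularity, and we have not optimized the constants. Impact-based fairness and other click models are not covered.

## Appendix A: Fluctuations of the Controller

We prove Theorem 1 through three lemmas. They show that the offsets stay bounded, that they are typically within $O(\sqrt\lambda)$ of $\mu^*$, and that they cannot concentrate on a smaller scale. The first two use standard quadratic drift arguments [25].

We use Freedman's inequality [8] in the following form. Suppose that martingale differences are bounded by $A$ and that their conditional variances sum to at most $V$. Then, with probability at least $1-2e^{-\Lambda}$, all partial sums are at most $\sqrt{2V\Lambda}+A\Lambda$ in absolute value.

We apply this with $\Lambda=CL$ to at most $(CN)^{m+3}$ martingales, and to $N^H$ more for the regression bound. All applications hold together with probability at least $1-e^{-L}$, and we work on this event. For differences bounded by $C$, the deviation is at most $C\sqrt{NL}\le C\lambda N$.

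Write $e_t=e(\sigma_t;q)$, and let $\mathbb E_t$ condition on the history before $x_t$. Shifting all coordinates of $\mu^*$ equally changes nothing, so assume $w\cdot\mu^*=0$. Since $\sum_i(e_{t,i}-b_i)=0$, also $w\cdot\mu_t=0$. Every vector $z$ orthogonal to $w$ satisfies $\|z\|\le\max_iz_i-\min_iz_i$.

Put $z_t=\mu_t-\mu^*$ and $|z|_w^2=\sum_iw_iz_i^2$. For any fixed $\mu^\circ$, the update (1) gives
$$|\mu_{t+1}-\mu^\circ|_w^2\le|\mu_t-\mu^\circ|_w^2-2\lambda(\mu_t-\mu^\circ)\cdot(e_t-b)+C\lambda^2. \tag{4}$$
Finally, let
$$\mathcal L_\mu(\sigma,x)=\sum_dq_{\sigma(d)}s_d(x)+\mu\cdot(e(\sigma;q)-b),\qquad \Phi(\mu)=\mathbb E\max_\sigma\mathcal L_\mu(\sigma,x).$$
By the rearrangement inequality, $\pi_\mu(x)$ attains the maximum.

**Lemma 1.** *Under the conditions of Theorem 1, $\|\mu_t\|\le C$ for all $t$ and every sequence of users.*

*Proof.* Let $S$ be a nonempty proper set of groups. Some triple in (R5) joins $S$ to its complement. With probability at least $\kappa^2-\omega$, the policy $\pi^*$ therefore puts an item outside $S$ directly above an item in $S$. The exposure of $S$ is then at most $Q(S)-\kappa$. By (R2), and since $\omega$ is small,
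$$b(S)\le Q(S)-\kappa(\kappa^2-\omega)+m\omega\le Q(S)-\kappa^3/2 .$$

Given $\mu$, number the groups so that its coordinates $\mu_{(1)}\ge\dots\ge\mu_{(m)}$ decrease. Let $S_i$ consist of the first $i$ groups, and let $\sigma$ rank the groups as blocks in this order. Summation by parts gives
$$\mu\cdot(e(\sigma;q)-b)=\sum_{i<m}(\mu_{(i)}-\mu_{(i+1)})\big(Q(S_i)-b(S_i)\big). \tag{5}$$
The ranking $\sigma_t$ maximizes $\mathcal L_{\mu_t}$, whose first term lies in $[0,n]$. Hence
$$\mu_t\cdot(e_t-b)\ge\kappa^3\|\mu_t\|/2-n.$$
By (4) with $\mu^\circ=0$, the quantity $|\mu_t|_w$ decreases whenever $\|\mu_t\|$ exceeds a constant. Each step has size at most $C\lambda$, which proves the claim. ∎

**Lemma 2.** *On the event above, $\frac1N\sum_t\|z_t\|^2\le C\lambda$.*

*Proof.* We first show that $\Phi$ grows quadratically. Let $z=\mu-\mu^*\neq0$ with $w\cdot z=0$ and $\|z\|\le C$. Then
$$\Phi(\mu)-\Phi(\mu^*)=\mathbb E\Big[\max_\sigma\mathcal L_\mu(\sigma,x)-\mathcal L_\mu(\pi^*(x),x)\Big]+z\cdot\big(\mathbb Ee(\pi^*(x);q)-b\big).$$
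The last term is at least $-C\omega\|z\|$, and the expression in brackets is nonnegative.

By connectivity, some triple $(k,d,d')$ in (R5) has $a:=|z_{g(d)}-z_{g(d')}|\ge\|z\|/m$. The condition is symmetric in $d$ and $d'$, so assume $z_{g(d)}>z_{g(d')}$. Apply (R5) with $I=(0,\min(a/2,\kappa))$, whose length is at least $c\|z\|$. On the event in (R5), $\pi^*$ puts $d'$ at rank $k$ and $d$ at rank $k+1$. Swapping them raises $\mathcal L_\mu$ by at least $\kappa a/2$. Therefore
$$\Phi(\mu)-\Phi(\mu^*)\ge c\|z\|^2-C\omega\|z\|\ge c\|z\|^2-C\lambda,$$
where the last step uses $\omega^2\le\lambda$ and changes the constants.

Next, $z_t\cdot(e_t-b)=\mathcal L_{\mu_t}(\sigma_t,x_t)-\mathcal L_{\mu^*}(\sigma_t,x_t)$. Thus
$$\mathbb E_t[z_t\cdot(e_t-b)]\ge\Phi(\mu_t)-\Phi(\mu^*)\ge c\|z_t\|^2-C\lambda .$$
Summing (4) with $\mu^\circ=\mu^*$ and using $N\lambda^2\ge1$ gives
$$\sum_tz_t\cdot(e_t-b)\le C/\lambda+C\lambda N\le C\lambda N.$$
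The martingale deviation is also at most $C\lambda N$. Combining these bounds proves the lemma. ∎

**Lemma 3.** *There is a constant $\eta>0$ such that the following holds on the event above. For all $i\ne j$, every interval of length $\eta\sqrt\lambda$ contains $\mu_{t,i}-\mu_{t,j}$ for at most $N/2$ times $t\le N$.*

*Proof.* Let $a_t=\mu_{t,i}-\mu_{t,j}$ and $\xi_t=\xi_{ij}(\sigma_t)$. Since $b_i/w_i=b_j/w_j$, we have $a_{t+1}=a_t-\lambda\xi_t$.

The rankings $\sigma_t$ and $\pi^*(x_t)$ agree unless two entries of $y(x_t)$ are within $2\|z_t\|$ of each other. By (R4), this has conditional probability at most $C\chi_t$, where $\chi_t=\|z_t\|+\omega$. Conditions (R2) and (R3), together with Lemma 2 and the Cauchy–Schwarz inequality, give
$$|\mathbb E_t\xi_t|\le C\chi_t,\qquad \mathbb E_t\xi_t^2\ge\kappa-C\chi_t,\qquad \frac1N\sum_t\chi_t\le C\sqrt\lambda. \tag{6}$$

Let $h=\eta\sqrt\lambda$, where $\eta\le1$ is chosen below. No constant $C$ in this proof depends on $\eta$. Once $\eta$ is fixed, we take the upper bound on $\lambda$ small enough that $\lambda|\xi_t|\le h$ and $1/N\le\lambda^2\le h/4$.

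Fix a grid point $a\in\frac1N\mathbb Z$ with $|a|\le C$, and put $J_t=\mathbf 1\{|a_t-a|\le h\}$. Let $\varphi$ be a convex function whose derivative at $v$ is $(v-a)/(2h)$, clipped to $[-1,1]$. If $J_t=1$, then both $a_t$ and $a_{t+1}$ lie in the region where $\varphi$ is quadratic. Using convexity when $J_t=0$, we get
$$\varphi(a_{t+1})-\varphi(a_t)\ge-\lambda\xi_t\varphi'(a_t)+J_t\frac{\lambda^2\xi_t^2}{4h}.$$
The left sides sum to at most $C$ by Lemma 1. Hence
$$\frac1N\sum_tJ_t\xi_t^2\le\frac{4h}\lambda\Big(\frac C{\lambda N}+\frac1N\sum_t\xi_t\varphi'(a_t)\Big).$$

Both $J_t$ and $\varphi'(a_t)$ are determined before $x_t$ arrives. By (6) and the martingale bound, the expression in parentheses is at most $C\sqrt\lambda$. For the same reasons, the left side is at least $\frac\kappa N\sum_tJ_t-C\sqrt\lambda$. It follows that
$$\frac1N\sum_tJ_t\le C\eta+C\sqrt\lambda .$$
Choose $\eta$, and then the upper bound on $\lambda$, so that each term is at most $\frac14$. Every interval of length $h$ that contains some $a_t$ lies within $[a-h,a+h]$ for one of the $CN$ grid points considered. ∎

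With these lemmas we can analyze the estimators.

**Proof of Theorem 1.**

*Step 1: the comparison sets are large.* By Lemma 2 and Markov's inequality, $\|z_t\|\le C\sqrt\lambda$ for at least $7N/8$ times $t$. With $a^*=\mu_i^*-\mu^*_j$, the definitions in Section 6.1 then give
$$\|\nu-\mu^*\|,\quad\rho,\quad|u_{ij}-a^*|,\quad|v_{ij}-a^*|\ \ \le\ C\sqrt\lambda .$$
More than $N/2$ of the values $\mu_{t,i}-\mu_{t,j}$ lie in $(u_{ij}-\frac1N,\,v_{ij}+\frac1N)$. Lemma 3 therefore implies $v_{ij}-u_{ij}\ge\eta\sqrt\lambda/2$.

Fix $k$, and take a triple $(k,d,d')$ from (R5), with $d\in G_i$ and $d'\in G_j$. Let $I=(u_{ij}-a^*,v_{ij}-a^*)$. For small $\lambda$, we have $I\subseteq[-\kappa,\kappa]$ and $\kappa-2\|\nu-\mu^*\|\ge2\rho$. Since $y_{d'}-y_d=s_{d'}-s_d-a^*$, the event in (R5) is contained in $X_{kdd'}$. Its probability is at least $\kappa\eta\sqrt\lambda/2-\omega\ge c\sqrt\lambda$.

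Define $W_{kdd'}=\mathbb E_x[\mathbf 1\{x\in X_{kdd'}\}R_d(x)]$ for a fresh user $x$. Let $W_k$ be the sum of these numbers over all pairs in (2). Since $R_d\ge\kappa$,
$$W_k\ge c\sqrt\lambda. \tag{7}$$

*Step 2: the comparison is not confounded.* The tuple $(\nu,\rho,u_{ij},v_{ij})$ depends on the whole log. By Lemma 1, however, it lies in a deterministic set of at most $(CN)^{m+3}$ values.

Fix one such value. The set $X_{kdd'}$ is then deterministic, and membership of $t$ in $T^+_{ij}$ is determined before $x_t$ arrives. If $t\in T_{ij}^+$ and $x_t\in X_{kdd'}$, then the margin $2\rho$ keeps $d$ and $d'$ at ranks $k$ and $k+1$. The inequality $s_{d'}(x_t)-s_d(x_t)<v_{ij}$ puts $d$ first. Hence
$$\mathbf 1\{t\in T^+_{ij}\}\big(\mathbf 1\{x_t\in X_{kdd'}\}\mathbf c_t(d)-p_kW_{kdd'}\big)$$
is a martingale difference. It is bounded by $1$ and has conditional variance at most $W_{kdd'}$. The same holds for $T^-_{ij}$ with $p_{k+1}$ in place of $p_k$.

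Freedman's inequality holds for all tuples at once, and so for the selected one. Dividing by $|T^\pm_{ij}|\ge N/8$ and summing over pairs gives
$$|A_k^+-p_kW_k|+|A_k^--p_{k+1}W_k|\le C\big(\sqrt{W_kL/N}+L/N\big).$$
By (7), both $A^+_k$ and $A_k^-$ have relative error at most $C\varepsilon$. This is small, because $\varepsilon\le\lambda^{3/4}$. The factor $W_k$ cancels in their ratio, and multiplying at most $n-1$ ratios yields $\|\hat p-p\|\le C\varepsilon$.

*Step 3: merits and relevances.* Let $Y_t(d)=\mathbf c_t(d)/p_{\sigma_t(d)}$. These vectors are bounded, have conditional mean $R(x_t)$, and satisfy $\|\hat Y_t-Y_t\|\le C\varepsilon$. Consequently,
$$\|\hat M-M\|\le C\varepsilon+C\sqrt{L/N}\le C\varepsilon.$$

For the regression we use the usual basic inequality [10]. Put
$$Z_t(f)=\tfrac12\|f(x_t)-R(x_t)\|_2^2-2\big(f(x_t)-R(x_t)\big)\cdot\big(Y_t-R(x_t)\big).$$
Let $\Delta_t=\hat R(x_t)-R(x_t)$. Comparing $\hat R$ with $R$ in (3) gives
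$$\sum_t\|\Delta_t\|_2^2\le2\sum_t\Delta_t\cdot(\hat Y_t-R(x_t)).$$
Since $2\Delta_t\cdot(\hat Y_t-Y_t)\le\frac12\|\Delta_t\|_2^2+C\varepsilon^2$, this implies $\sum_tZ_t(\hat R)\le CN\varepsilon^2$.

Now fix $f$ in the $1/N$-cover, and let $V_f=\mathbb E\|f(x)-R(x)\|_2^2$. Then $Z_t(f)$ is bounded, with conditional mean $V_f/2$ and conditional variance at most $CV_f$. Freedman's inequality gives $\sum_tZ_t(f)\ge NV_f/4-CL$.

Replacing $\hat R$ by its nearest cover element changes $\sum_tZ_t$ and $NV_f$ by at most $C$. Hence $V_{\hat R}\le C(\varepsilon^2+L/N)\le C\varepsilon^2$. ∎

## Appendix B: Convergence of the Closed Loop

We first show that regularity survives estimation error.

**Lemma 4.** *Let $(s,q,w)$ be $(\kappa,\omega)$-regular. Suppose that*
$$q_1'=1,\qquad\|q'-q\|\le\zeta,\qquad\|w'-w\|\le\zeta,\qquad\mathbb P(\|s'(x)-s(x)\|>\zeta)\le\zeta .$$
*If $\omega+\zeta\le c$, then $(s',q',w')$ is $(\kappa/2,C(\omega+\zeta))$-regular.*

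*Proof.* Keep the same $\mu^*$ and the same triples. Condition (R1) is immediate.

Outside an event of probability $\zeta$, every score difference changes by at most $2\zeta$. This gives (R4). It also gives (R5), by applying the original condition to $I$ shortened by $2\zeta$ at each end and using $\kappa-2\zeta\ge\kappa/2$.

By the original (R4), the two policies $\pi^*$ differ with probability at most $C(\omega+\zeta)$. For a fixed ranking, $e$, $b$ and $\xi_{ij}$ change by at most $C\zeta$. The quantities in (R2) and (R3) therefore change by at most $C(\omega+\zeta)$. ∎

**Proof of Theorem 2.**

*Every epoch has a regular plan.* Let $c_1$ be the small constant of Theorem 1 for the parameter $\kappa/2$. We show by induction that the plan of epoch $\ell$ is $(\kappa/2,c_1\sqrt{\lambda_\ell})$-regular, as long as $\omega\le c\sqrt{\lambda_\ell}$. This holds for $\ell=1$ by assumption.

Since $L_\ell\le\ell L_1$ and $\gamma\le\frac25$,
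$$\frac{L_\ell}{N_\ell\lambda_\ell^2}\le\ell\,2^{-(\ell-1)/5}\frac{L_1}{N_1\lambda_1^2}\le\frac{4L_1}{N_1\lambda_1^2}. \tag{8}$$
The hypothesis on $\lambda_1$ makes the right side as small a constant as we wish. Theorem 1 thus applies to epoch $\ell$, conditionally on the earlier epochs.

By Markov's inequality, the resulting estimates satisfy the conditions of Lemma 4 relative to the true plan, with
$$\zeta=C\varepsilon_\ell^{2/3}=C\Big(\frac{L_\ell}{N_\ell\lambda_\ell^2}\Big)^{1/3}\sqrt{\lambda_\ell}.$$
By (8), $\lambda_{\ell+1}\ge\lambda_\ell/2$ and $\omega\le c\sqrt{\lambda_{\ell+1}}$, we get $C(\omega+\zeta)\le c_1\sqrt{\lambda_{\ell+1}}$. This completes the induction. If the scores are never updated, apply Lemma 4 relative to $(s,p,M)$ instead.

In each epoch we use Theorem 1 and one further martingale bound below. The total failure probability is at most $\sum_\ell2e^{-L_\ell}\le4\delta/N_1\le\delta$.

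Now consider an epoch $\ell\ge2$ and its first $N'\le N_\ell$ users. Since $\varepsilon_{\ell-1}\le\sqrt2\,\varepsilon_\ell$, its plan satisfies $\|q-p\|+\|w-M\|\le C\varepsilon_\ell$. When the scores are updated, also $\mathbb E_x\|s(x)-R(x)\|\le C\varepsilon_\ell$.

*Disparity within an epoch.* By (1) and Lemma 1,
$$\Big|\sum_{t\le N'}\xi_{ij}(\sigma_t)\Big|=\frac{|\mu_{N'+1,i}-\mu_{N'+1,j}|}{\lambda_\ell}\le\frac C{\lambda_\ell}\le CN_\ell\varepsilon_\ell .$$
The last step uses $1/\lambda_\ell\le\sqrt{N_\ell}$. Each true one-step disparity differs from $\xi_{ij}(\sigma_t)$ by at most $C\varepsilon_\ell$. These users therefore contribute at most $CN_\ell\varepsilon_\ell$ to $\tau D_\tau$.

*Regret within an epoch.* Every fair policy $\pi$ meets the targets of the true plan, so $\|\mathbb Ee(\pi(x);q)-b\|\le C\varepsilon_\ell$. Evaluating $\mathcal L_{\mu_t}$ at $\pi$, using Lemma 1 and taking the supremum over $\pi$ gives $\Phi(\mu_t)\ge U^*-C\varepsilon_\ell$. Since $\mathbb E_t\mathcal L_{\mu_t}(\sigma_t,x_t)=\Phi(\mu_t)$,
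$$\mathbb E_t\big[U(\sigma_t|x_t)+\mu_t\cdot(e_t-b)\big]\ge U^*-C\varepsilon_\ell .$$
Summing (4) with $\mu^\circ=\mu_1=0$ gives $\sum_{t\le N'}\mu_t\cdot(e_t-b)\le C\lambda_\ell N_\ell$. The martingale deviation is at most $C\sqrt{N_\ell L_\ell}\le CN_\ell\varepsilon_\ell$ for all $N'$ at once. These users therefore contribute at most $CN_\ell(\lambda_\ell+\varepsilon_\ell)$ to $\tau\,\mathrm{Reg}_\tau$.

*Summing over epochs.* The first epoch contributes at most $CN_1$ to each total. Both $N_\ell\varepsilon_\ell$ and $N_\ell\lambda_\ell$ grow by a factor of at least $\sqrt2$ per epoch, so each sum is at most a constant times its last term. Finally, $\tau\ge N_\ell/2$ in every epoch $\ell\ge2$. Dividing by $\tau$ proves the theorem. ∎

## Appendix C: The Lower Bound

We use the two-point method [16]. Probabilities, expectations, $y$ and $\pi^*$ refer to the first instance unless they carry a prime. Let
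$$\Delta(x)=\min_{d\ne d'}|y_d(x)-y_{d'}(x)|,\qquad \bar e=\frac1\tau\sum_te(\sigma_t;p).$$
Call round $t$ *informative* if $\sigma_t\ne\pi^*(x_t)$ or $\Delta(x_t)\le\sqrt r$.

**Lemma 5.** *If $\mathbb E\,\mathrm{Reg}_\tau\le r$ and $\mathbb ED_\tau\le r$, then the expected number of informative rounds is at most $C\tau\sqrt r$.*

*Proof.* Let $\mathrm{loss}_t=\mathcal L_{\mu^*}(\pi^*(x_t),x_t)-\mathcal L_{\mu^*}(\sigma_t,x_t)\ge0$, computed for the true plan.

The ratios $\bar e_i/M_i$ lie within $D_\tau$ of each other. Their $M$-weighted mean is the common value of $b_i/M_i$. Hence $\|\bar e-b\|\le CD_\tau$. Since $\pi^*$ is fair by (R2), its utility is at most $U^*$, and
$$\frac1\tau\sum_t\mathbb E\,\mathrm{loss}_t\le\mathbb E\,\mathrm{Reg}_\tau+\mu^*\cdot\mathbb E(b-\bar e)\le Cr .$$

Summation by parts gives
$$\sum_dp_{\sigma(d)}y_d=\sum_{k'=1}^n(p_{k'}-p_{k'+1})\sum_{d:\,\sigma(d)\le k'}y_d .$$
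The ranking $\pi^*(x_t)$ maximizes every inner sum. If $\sigma_t\ne\pi^*(x_t)$, then some inner sum falls short by at least $\Delta(x_t)$, so $\mathrm{loss}_t\ge\kappa\Delta(x_t)$.

An informative round thus has $\Delta(x_t)\le\sqrt r$ or $\mathrm{loss}_t\ge\kappa\sqrt r$. Condition (R4) bounds the expected number of rounds of the first kind, and Markov's inequality bounds that of the second. ∎

**Proof of Theorem 3.**

*The second instance.* The assumption $r\ge\tau^{-2/5}$ is equivalent to $\varepsilon^*\le r$. Let $\varepsilon=c_2\varepsilon^*$ for a small constant $c_2\le1$. With $y^{(k)}$ denoting the $k$-th largest entry of $y$, define
$$p'_{k'}=\frac{p_{k'}}{1+\varepsilon\mathbf 1\{k'>k\}},\qquad R'_d(x)=R_d(x)\Big(1+\min\big\{\varepsilon,\,(y^{(k)}(x)-y_d(x))_+\big\}\Big).$$
The vector $R'(x)$ is a $4$-Lipschitz function of $R(x)$, and its entries lie in $[\kappa,1-\kappa/2]$. By Lemma 4, the plan $(R',p',M')$ is $(\kappa/2,Cr)$-regular. Moreover,
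$$R_d'(x)=R_d(x)\big(1+\varepsilon\mathbf 1\{\sigma^*(d)>k\}\big)\quad\text{whenever }\Delta(x)\ge\varepsilon. \tag{9}$$

If $\mathbb ED_\tau>r$, then (a) is vacuous, and (b) holds because $r\ge\varepsilon^*$ and $\theta\le2$. We may therefore assume the hypotheses of Lemma 5.

*The logs are hard to distinguish.* By (9) and $\varepsilon\le\sqrt r$, the click probabilities of the two instances coincide in every round that is not informative. In the other rounds they differ by at most $C\varepsilon$ and are bounded away from $0$ and $1$. Each such round contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence.

By the chain rule and Lemma 5, the divergence between the two laws of the log is at most $C\varepsilon^2\tau\sqrt r=Cc_2^2$. Choose $c_2$ so that this is at most $\frac18$. By Pinsker's inequality, the total variation distance is then at most $\frac14$.

*Part (a).* We have $p_{k+1}-p'_{k+1}\ge\kappa\varepsilon/2$. Any estimate thus errs by at least $\kappa\varepsilon/4$, with probability at least $\frac38$, on one of the two instances.

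*Part (b).* Let $\bar f_i$ be the part of $\bar e_i$ that comes from ranks greater than $k$. Evaluate the same sequence of rankings in the second instance, and call the resulting exposures and disparity $\bar e'$ and $D'_\tau$. By (9) and (R4),
$$\bar e_i'=\bar e_i-\varepsilon\bar f_i+O(\varepsilon^2),\qquad M_i'=M_i\big(1+\varepsilon\beta_i+O(\varepsilon^2)\big).$$

If $\pi^*$ were used in every round, $\bar e_i$ and $\bar f_i$ would be i.i.d. averages with means $b_i$ and $\alpha_ib_i$. Lemma 5 therefore gives
$$\mathbb E\sum_i\big(|\bar e_i-b_i|+|\bar f_i-\alpha_ib_i|\big)\le C\sqrt r+C/\sqrt\tau\le C\sqrt r .$$
By Markov's inequality, the sum is $O(\sqrt r)$ with probability at least $\frac78$. On that event,
$$\frac{\bar e_i'}{M_i'}=\frac{\bar e_i}{M_i}-\varepsilon\,\frac{b_i}{M_i}(\alpha_i+\beta_i)+O(\varepsilon\sqrt r).$$

The ratio $b_i/M_i$ is the same for all groups and is at least $1/n$. Take the two groups that define $\theta$. If $r\le c\theta^2$, we obtain $D_\tau+D'_\tau\ge\varepsilon\theta/(2n)$ on this event. With $a=\varepsilon\theta/(4n)$, it follows that
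$$\mathbb P(D_\tau\ge a)+\mathbb P'(D'_\tau\ge a)\ \ge\ \tfrac78-\tfrac14=\tfrac58 .$$
One of the two probabilities is at least $\frac5{16}$, which proves (b). ∎

## Appendix D: Regularity of Diverse Scores

**Proof of Proposition 1.** By (5) and strict feasibility, $\Phi(\mu)$ is at least a positive multiple of $\max_i\mu_i-\min_i\mu_i$. It is continuous and invariant under common shifts, so it has a minimizer $\mu^*$.

Ties have probability zero, so $\Phi$ is differentiable with gradient $\mathbb Ee(\pi_\mu(x);q)-b$. This gives (R2) with $\omega=0$. The upper bound on the density gives (R4), and (R1) holds for small $\kappa$.

For (R5), number the groups so that $\mu_1^*\ge\dots\ge\mu_m^*$. Let $n_i=|G_1|+\dots+|G_i|$ and $n_0=0$. The entries of $y$ in group $i$ range over $I_i=(a+\mu_i^*,a'+\mu_i^*)$. Consecutive intervals overlap. Otherwise the first $i$ groups would almost surely occupy the top ranks, and (R2) would contradict $b(S)<Q(S)$.

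Fix $v\in I_i\cap I_{i+1}$, $d\in G_i$ and $d'\in G_{i+1}$, and set $y_d=y_{d'}=v$. Items of earlier groups can be placed above $v$, and items of later groups below it. The other items of $G_i\cup G_{i+1}$ can be placed on either side.

For every $k$ with $n_{i-1}<k<n_{i+1}$, we thus find an interior point of the support at which $d$ and $d'$ are tied at ranks $k$ and $k+1$, with no other ties. The lower bound on the density near this point gives the inequality in (R5) for small $\kappa$. As $i$ runs from $1$ to $m-1$, these triples cover every $k<n$ and connect the groups.

Finally, fix $i\ne j$ and take one of these points at which the tie involves group $i$. The two rankings on either side of the tie both have positive probability. They give different values of $\xi_{ij}$, because the swap that raises $e_i$ does not raise $e_j$. Hence $\mathbb E\,\xi_{ij}(\pi^*(x))^2>0$, which is (R3) for small $\kappa$. ∎
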